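\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[noend,ruled,linesnumbered]{algorithm2e}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{assumption}[lemma]{Assumption}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\dem}{\mathsf{dem}}
\newcommand{\rev}{\mathsf{rev}}
\newcommand{\br}{\mathsf{br}}
\newcommand{\gap}{\mathsf{gap}}
\newcommand{\rank}{\mathsf{rank}}
\newcommand{\len}{\mathsf{len}}
\newcommand{\est}{\mathsf{est}}
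\newcommand{\dL}{d_{\mathrm{L}}}
\newcommand{\Unif}{\mathrm{Unif}}
\newcommand{\RH}{\textup{\texttt{RankHedge}}}
\newcommand{\ARH}{\textup{\texttt{AdaRankHedge}}}

\title{Contextual Dynamic Pricing with\\ Adversarially Arriving Heterogeneous Buyers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study contextual pricing from binary purchase feedback when every buyer has one of $K$ unknown linear valuation types in dimension $d$. \citet{lykouris25} obtained expected regret $\tO(K\sqrt{dT})$ for types drawn i.i.d. We show that no stochastic assumption is needed. Against an adaptive adversary who picks both the context and the type, our algorithm has regret $\tO(\sqrt{KT}\,H^{1/3}(H+d)^{1/6})$ with high probability relative to any class of $e^H$ policies, without knowing $K$. For $T\ge K^3(H+d)$ this rate is tight in all four parameters, up to logarithms. Discretized best-response policies have $H=\tO(Kd)$, so the earlier guarantee is a special case. For populations at L\'evy distance $\delta$ from having $K$ types, we reduce the overhead from $\sqrt{\delta}\,T^2$ to $\tO(\delta T)$. Finally, assuming local pseudorandom generators, no polynomial-time algorithm attains regret $\tO(K\sqrt{dT})$, even for i.i.d.\ buyers and a large constant $K$.
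\end{abstract}

\section{Introduction}

In contextual pricing, a seller meets $T$ buyers one after another. Round $t$ brings an item with features $u_t\in\R^d$. The seller names a price $p_t$ and learns only whether the buyer's valuation $v_t$ reached it. In the linear model $v_t=\langle\theta_t,u_t\rangle$, and the vector $\theta_t$ is called the buyer's type. Most of the literature gives all buyers the same type. \citet{lykouris25} allow $K$ types, none of them known to the seller. Their main theorem (Theorem~3.8) says that when the $\theta_t$ are i.i.d., expected regret $\tO(K\sqrt{dT})$ is achievable, and $\Omega(\sqrt{KdT})$ is unavoidable for large $T$.

The i.i.d.\ assumption is central to that result. The algorithm fits a demand function by least squares, so there has to be one function to fit. Its analysis does not apply when the mix of customers changes with the season, depends on the item on display, or reacts to earlier prices. For such arrivals the standard tool is EXP4 on a price grid, whose guarantee against $e^H$ policies is of order $T^{2/3}H^{1/3}$ however few types there are. If the types were known, $K$ prices per round would suffice and EXP4 would give $\sqrt{KTH}$. But the seller is never told which type it has faced, and an adversary can keep a type rare or hold it back until late. This leads to our question.
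\begin{center}
\emph{Do few types suffice for $\sqrt{T}$ regret in contextual pricing, no matter how they arrive?}
\end{center}

\subsection{Our Contribution}

\paragraph{Our setting (Section~\ref{sec:prelims}).}
An adaptive adversary chooses the contexts and the valuations. We ask only that, in hindsight, some $K$ types explain the valuations up to error $\delta$ in all but $C$ rounds. The seller knows none of $K$, $\delta$ and $C$.

\paragraph{Our contextual pricing algorithm (Section~\ref{sec:alg}).}
Against any class of $e^H$ policies, our algorithm \ARH{} has regret
\[
\tO\Bigl(\sqrt{KT}\,H^{1/3}(H+d)^{1/6}+\delta T+(CTH)^{1/3}\Bigr)
\]
with high probability. We prove a lower bound matching the first term, including its exponent $1/6$. A second tuning competes with the discretized best responses to all $K$-type populations and has regret $\tO(K\sqrt{dT}+\delta T+C/K)$. This implies the upper bound of \citet{lykouris25}, and extends it to adversarial arrivals, to inexact types and to high probability.

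The main idea is to measure a price by its \emph{rank}, the total weight of the policies that currently quote at most that price. We run exponential weights over the policies and smooth their revenue estimates optimistically over windows of ranks. Wide windows have low variance, and they create bias only near the buyer's rank. A second learner therefore looks for the ranks at which buyers appear and narrows the windows there. It does not have to identify the types or estimate their frequencies.

\paragraph{Stochastic refinements (Section~\ref{sec:stoch}).}
Two improvements follow within the i.i.d.\ model. If the population is at L\'evy distance $\delta$ from one with $K$ types, we pay an extra $\tO(\delta T)$ without knowing $\delta$. The previous overhead was $\sqrt{\delta}\,T^2$, with $\delta$ known. If the optimal policy lies in a known class with $H=\tO(d)$, such as the linear policies, the regret falls to $\tO(\sqrt{KdT})$.

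\paragraph{Computational hardness (Section~\ref{sec:hard}).}
Our algorithm takes exponential time, as does that of \citet{lykouris25}, who ask whether this can be avoided. We show that polynomial time is impossible under the local pseudorandom generator assumption of \citet{daniely21}. Already in the i.i.d.\ model, for each polynomial horizon some constant number of types forces linear regret on every efficient seller.

\subsection{Related Work}

Three bodies of work are relevant: (I) contextual pricing; (II) learning against finitely many types; and (III) tools from online learning and cryptography.

\paragraph{(I) Contextual pricing.}
The closest paper is \citet{lykouris25}, from which we take the valuation model, much of the notation and the use of the L\'evy metric. With a single type, regret logarithmic in $T$ is possible \citep{cohen20}. That model has been extended to corrupted rounds \citep{krishnamurthy23,castiglioni26} and to a drifting type \citep{feng26}. These bounds grow with the number of corruptions or with the total drift, and both are linear in $T$ when two types alternate. \citet{xu22} compete with linear policies without modeling the valuations, and obtain $\tO(d^{1/3}T^{2/3})$ through EXP4.

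\paragraph{(II) Finitely many types.}
Without contexts, unrestricted valuations lead to regret $\widetilde\Theta(T^{2/3})$ \citep{kleinberg03}. \citet{cesabianchi19} introduced the problem with $K$ unknown i.i.d.\ valuations, and also treated a nonstochastic case with two valuations of which one is known. Our lower bound starts from the perturbed equal-revenue distributions of these two papers. \citet{podimata21} adapt a price discretization against an adversary, also without contexts. \citet{harris24} study contextual Stackelberg games with finitely many follower types, which the learner knows.

\paragraph{(III) Tools.}
Exponential weights with a variance bonus is due to \citet{auer02} and was extended to policies by \citet{beygelzimer11}. Lemma~\ref{lem:ew} is a version of their argument. Smoothed importance weights appear in \citet{krishnamurthy20}, and \citet{bubeck17} let the smoothing kernel depend on the current weights. Integrating against a demand curve by posting a random price is familiar from bilateral trade \citep{cesabianchi21}. Our second learner solves a relaxed online $k$-median problem, which \citet{fotakis21} study under full feedback. The hardness proof follows the reduction pattern of \citet{daniely21} and masks parities as in private simultaneous messages \citep{feige94}.

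\section{Setup and Preliminaries}
\label{sec:prelims}

\paragraph{Notation.}
We write $[m]=\{1,\dots,m\}$ and $a_+=\max\{a,0\}$. Logarithms are natural, $T\ge2$ is known, and $O(\cdot)$ and $\Omega(\cdot)$ hide absolute constants. The distributions on a set $S$ form $\Delta(S)$, and those with at most $K$ atoms form $\Delta_K(S)$. We fix a failure probability $\beta\in(0,1)$ and put $\beta_0=\beta/(7T)$. Every point of $[0,1]^d$ is within Euclidean distance $1/T$ of the grid $\cN=\{0,\frac1{dT},\frac2{dT},\dots,1\}^d$.

\paragraph{Problem setup.}
Contexts lie in a set $\cU$ of unit vectors in $\R^d$. Round $t\in[T]$ has three steps:
\begin{enumerate}
\item the adversary, who has seen all earlier rounds, picks $u_t\in\cU$ and $v_t\in[0,1]$;
\item the seller sees $u_t$ and posts a possibly random price $p_t\in[0,1]$;
\item the seller sees $y_t=\one\{v_t\ge p_t\}$ and earns $r_t(p_t)$, where $r_t(p)=p\,\one\{v_t\ge p\}$.
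\end{enumerate}
We write $\E_t$ for expectation given the earlier rounds and $(u_t,v_t)$. Heterogeneity is a property of the realized sequence.

\begin{definition}
\label{def:clustered}
The sequence $(u_t,v_t)_{t\le T}$ is \emph{$(K,\delta,C)$-clustered} if there are $\theta^1,\dots,\theta^K\in[0,1]^d$ such that $\min_i|v_t-\langle\theta^i,u_t\rangle|\le\delta$ in all but at most $C$ rounds.
\end{definition}

Every sequence is $(1,0,T)$-clustered. In the \emph{i.i.d.\ model} of \citet{lykouris25}, a set $\Theta\subseteq[0,1]^d$ satisfies $\langle\theta,u\rangle\in[0,1]$ on $\Theta\times\cU$. Once $u_t$ is chosen, $\theta_t$ is drawn afresh from an unknown $D_\star\in\Delta(\Theta)$, and $v_t=\langle\theta_t,u_t\rangle$. If $D_\star$ has $K$ atoms, the sequence is $(K,0,0)$-clustered.

\paragraph{Benchmark.}
A policy is a measurable map $\pi:\cU\to[0,1]$, and the regret against it is
\[
R(\pi)=\sum_{t=1}^T\bigl(r_t(\pi(u_t))-r_t(p_t)\bigr).
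\]
The policies must be restricted, since if no context repeats, the best policy in hindsight collects every valuation in full. We allow any finite class, and single out one family. For $D\in\Delta([0,1]^d)$ let
\[
\dem_D(p,u)=\PP_{\theta\sim D}(\langle\theta,u\rangle\ge p),\qquad \rev_D(p,u)=p\,\dem_D(p,u).
\]
Let $\br_D(u)$ be the least maximizer of $\rev_D(\cdot,u)$ on $[0,1]$, and let $\gap_D(p,u)=\rev_D(\br_D(u),u)-\rev_D(p,u)$. The \emph{best-response class} is
\[
\Pi_K=\bigl\{u\mapsto(\br_D(u)-j/T)_+\;:\;j\in\{0,\dots,T\},\ D\in\Delta_K(\cN)\text{ with masses in }T^{-2}\mathbb{Z}\bigr\}.
\]
It has at most $(T+1)\bigl(|\cN|(T^2+1)\bigr)^K$ members. In the i.i.d.\ model, $\E R(\br_{D_\star})$ is the expectation of the \emph{pricing regret} $\sum_t\gap_{D_\star}(p_t,u_t)$, the quantity bounded by \citet{lykouris25}.

\paragraph{Basic facts.}
We use two lemmas, both proved in Appendix~\ref{app:prelims}. The L\'evy distance $\dL(D,D')$ is the infimum of all $\delta>0$ such that
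\[
\dem_D(p+\delta,u)-\delta\le\dem_{D'}(p,u)\le\dem_D(p-\delta,u)+\delta\qquad\text{for all }p\in\R,\ u\in\cU.
\]
It is symmetric and obeys the triangle inequality. The first lemma connects the i.i.d.\ model to ours.

\begin{lemma}[Populations close to $K$ types]
\label{lem:levy}
Let $K\le T$, $D_\star\in\Delta(\Theta)$ and $D\in\Delta_K(\Theta)$, with $\dL(D_\star,D)<\delta$.
\begin{enumerate}
\item[(a)] Some $\pi\in\Pi_K$ has $\gap_{D_\star}(\pi(u),u)\le4\delta+8/T$ for all $u\in\cU$.
\item[(b)] For each $u\in\cU$, with probability at least $1-4K\delta$ over $\theta\sim D_\star$, some atom $\theta'$ of $D$ has $|\langle\theta-\theta',u\rangle|\le\delta$.
\end{enumerate}
\end{lemma}

The second is the guarantee that both of our learners rely on.

\begin{lemma}[Exponential weights]
\label{lem:ew}
Let $q_1$ be a distribution of full support on a finite set of experts, and let $\eta>0$. In round $t$, expert $e$ receives a random gain $X_t(e)$ with $|X_t(e)|\le1/\eta$ and mean $m_t(e)=\E_tX_t(e)$. Let $V_t(e)$ be determined by the earlier rounds and $u_t$, with $\E_tX_t(e)^2\le V_t(e)\le1/\eta^2$. Update $q_{t+1}(e)\propto q_t(e)\exp(\eta X_t(e)+\eta^2V_t(e))$. With probability at least $1-2\beta_0$, for all $e$ and $n$,
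\[
\sum_{t\le n}\bigl(m_t(e)-\langle q_t,m_t\rangle\bigr)\le\frac2\eta\log\frac1{\beta_0q_1(e)}+7\eta\sum_{t\le n}\langle q_t,V_t\rangle .
\]
\end{lemma}

\section{Contextual Algorithm with Optimal Regret under Adversarial Arrivals}
\label{sec:alg}

Section~\ref{sec:warmup} presents the method when $K$ is known and the types come from a finite list. Section~\ref{sec:general} drops both restrictions and states the main theorem with its lower bound. Proofs not given here are in Appendix~\ref{app:alg}.

\subsection{Warm-Up: Finitely Many Candidate Types}
\label{sec:warmup}

The seller is given a finite family $\Pi$ of policies with a prior $q_1$ of full support, and a finite family $\cF$ of \emph{candidates} $f:\cU\to\R$. Either family may contain repetitions. Put
\[
\len(\pi)=\log\frac{1}{\beta_0q_1(\pi)},\qquad L=\log\frac{|\cF|}{\beta_0}.
\]

\begin{assumption}
\label{as:finite}
Some $S\subseteq\cF$ with $|S|\le K$ has $v_t\in\{f(u_t):f\in S\}$ for all $t$.
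\end{assumption}

Our base algorithm \RH{} keeps weights $q_t$ on $\Pi$ and $\mu_t$ on $\cF$. It takes an integer budget $M\ge1$ for the number of types and a policy complexity $H\ge1$. These determine
\begin{equation}
\label{eq:tuning}
\begin{gathered}
B=\sqrt{MT(H+L)},\qquad \Gamma=(MBTH)^{1/3}=\sqrt{MT}\,H^{1/3}(H+L)^{1/6}\le B,\\
\kappa=\frac{\Gamma}{2B},\qquad \lambda=\min\Bigl\{\frac12,\frac H\Gamma\Bigr\},\qquad \eta=\frac14\min\Bigl\{1,\sqrt{ML/T}\Bigr\}.
\end{gathered}
\end{equation}

\paragraph{Ranks.}
In round $t$, sort the policies by increasing price $\pi(u_t)$. In that order, give them consecutive intervals $I_t(\pi)\subseteq(0,1]$ of lengths $q_t(\pi)$, each open on the left and closed on the right. The seller draws $x_t$ uniformly from $(0,1]$ and follows the policy whose interval contains $x_t$. Define
\[
\rank_t(v)=q_t\{\pi:\pi(u_t)\le v\},\qquad s_t=\rank_t(v_t),\qquad z_t(f)=\rank_t(f(u_t)).
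\]
For $x\in I_t(\pi)$, the price $\pi(u_t)$ sells exactly when $x\le s_t$. In particular $y_t=\one\{x_t\le s_t\}$. The seller does not see $s_t$, but it can estimate any Lipschitz function $\phi$ of it:
\begin{equation}
\label{eq:est}
\est_t(\phi)=\phi(0)+y_t\,\phi'(x_t)\qquad\text{has}\qquad \E_t\,\est_t(\phi)=\phi(0)+\int_0^{s_t}\phi'=\phi(s_t).
\end{equation}
Here $\phi'$ is set to zero where the derivative does not exist.

\paragraph{Windows.}
The \emph{radius} at a rank $x\in[0,1]$ is the distance needed to reach a $1/(2M)$ share of the candidates, capped at $1/M$:
\[
g_t(x)=\min\Bigl\{\frac1M,\ \min\Bigl\{\rho\ge0:\ \mu_t\{f:|z_t(f)-x|\le\rho\}\ge\frac1{2M}\Bigr\}\Bigr\}.
\]
The window at $x$ has width $h_t(x)=\kappa g_t(x)+\lambda\in[\lambda,1]$. We estimate the no-sale indicator at $x$ from the ranks just below it, by
\[
\hat\ell_t(x)=(1-y_t)\,\frac{\one\{x-h_t(x)\le x_t\le x\}}{h_t(x)}.
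\]
Lower ranks sell more easily, so this estimate is optimistic. The gain and variance bound of a policy are
\begin{equation}
\label{eq:policy-gain}
X_t(\pi)=\frac{\pi(u_t)}{q_t(\pi)}\int_{I_t(\pi)}\bigl(1-\hat\ell_t(x)\bigr)dx,\qquad V_t(\pi)=\frac1{q_t(\pi)}\int_{I_t(\pi)}\frac{2\,dx}{h_t(x)}.
\end{equation}
A candidate is rewarded by how far inside the radius at the buyer's rank it lies. With $\psi_{t,f}(x)=(g_t(x)-|x-z_t(f)|)_+$, we set
\begin{equation}
\label{eq:cand-gain}
X_t(f)=\est_t(\psi_{t,f}),\qquad V_t(f)=2\psi_{t,f}(0)^2+2\int_0^1\psi_{t,f}'(x)^2dx.
\end{equation}

\begin{algorithm}[H]
\caption{\RH: Pricing with Finitely Many Candidate Types}
\textbf{Input}: policies $\Pi$ with prior $q_1$, candidates $\cF$, budget $M$, complexity $H$\;
set $\mu_1=\Unif(\cF)$, and take $\kappa,\lambda,\eta$ from \eqref{eq:tuning}\;
\For{$t=1,2,\dots$}{
receive $u_t$, and compute $I_t$, $z_t$, $g_t$ and $h_t$\;
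draw $x_t\sim\Unif((0,1])$, post the price of the policy with $x_t\in I_t(\pi)$, and receive $y_t$\;
set $q_{t+1}(\pi)\propto q_t(\pi)\exp(\lambda X_t(\pi)+\lambda^2V_t(\pi))$, using \eqref{eq:policy-gain}\;
set $\mu_{t+1}(f)\propto\mu_t(f)\exp(\eta X_t(f)+\eta^2V_t(f))$, using \eqref{eq:cand-gain}\;
}
\end{algorithm}

\begin{theorem}
\label{thm:warmup}
Under Assumption~\ref{as:finite}, run \RH{} with uniform $q_1$, $M=K$ and $H=\log(|\Pi|/\beta_0)$. With probability at least $1-\beta$,
\[
\max_{\pi\in\Pi}R(\pi)=O\bigl(\sqrt{KT}\,H^{1/3}(H+L)^{1/6}\log T\bigr).
\]
\end{theorem}

The proof has three steps, none of which uses Assumption~\ref{as:finite}. First, whatever $\mu_t$ is, the windows cannot be narrow in many places. Up to a logarithm, the variance is that of a bandit with $M/\kappa$ arms.

\begin{lemma}
\label{lem:radius}
The function $g_t$ is $1$-Lipschitz, and $\mu_t\{f:\psi_{t,f}(x)>0\}\le1/(2M)$ for every $x$. Moreover, $\int_0^1dx/h_t(x)\le(6M/\kappa)\log(1/\lambda)$.
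\end{lemma}

Second, the estimate at $x$ is biased only if its window contains $s_t$. The cost of smoothing is therefore controlled by the single number $g_t(s_t)$.

\begin{lemma}
\label{lem:policy}
With probability at least $1-3\beta_0$, for all $\pi\in\Pi$ and $n\le T$,
\[
\sum_{t\le n}\bigl(r_t(\pi(u_t))-r_t(p_t)\bigr)\le\Gamma\Bigl(\frac{3\,\len(\pi)}H+174\log T+\frac1B\sum_{t\le n}g_t(s_t)\Bigr).
\]
\end{lemma}

Third, these numbers have a small sum. A candidate with the buyer's rank gains $g_t(s_t)$ in expectation, while a candidate drawn from $\mu_t$ gains at most $g_t(s_t)/(2M)$. So if $M$ candidates account for all buyers, the best of them gains at least twice as much as the learner does. A learner with small regret permits this only when the gains themselves are small.

\begin{lemma}
\label{lem:tracker}
Let $C_n(S)$ be the number of rounds $t\le n$ with $s_t\notin\{z_t(f):f\in S\}$. With probability at least $1-2\beta_0$, for all $n\le T$ and all $S\subseteq\cF$ with $|S|\le M$,
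\[
\sum_{t\le n}g_t(s_t)\le34\sqrt{MLT}+\frac{2C_n(S)}M .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:warmup}]
The set $S$ of Assumption~\ref{as:finite} has $C_T(S)=0$, so Lemma~\ref{lem:tracker} gives $\sum_tg_t(s_t)\le34B$. Insert this in Lemma~\ref{lem:policy}, where $\len(\pi)=H$. The failure probability is at most $5\beta_0\le\beta$.
\end{proof}

\subsection{The General Case}
\label{sec:general}

Two obstacles remain. The types range over a continuum, and nearby valuations can have distant ranks. We handle this by rounding each policy down to $\pi^\eps(u)=\eps\lfloor\pi(u)/\eps\rfloor$. Then $\rank_t(v)$ depends only on $\lfloor v/\eps\rfloor$, and five shifts of a grid point reproduce the rank of a type exactly. The candidates are
\[
\cF_\eps=\bigl(u\mapsto\langle\theta,u\rangle+j\eps\bigr)_{\theta\in\cN,\ j\in\{-2,\dots,2\}},\qquad\text{so}\qquad L=\log\frac{5|\cN|}{\beta_0}=O\Bigl(d\log(dT)+\log\frac1\beta\Bigr).
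\]

The other obstacle is that $K$, $\delta$ and $C$ are unknown. By Lemma~\ref{lem:policy} they affect the regret only through $\sum_tg_t(s_t)$, which the seller can monitor using \eqref{eq:est}. When the estimate grows too large, we double the budget and start again.

\medskip
\begin{algorithm}[H]
\caption{\ARH: Pricing with Unknown Heterogeneity}
\textbf{Input}: policies $\Pi$ with prior $q_1$, complexities $H_1,H_2,H_4,\ldots\ge1$\;
\For{each epoch $M=1,2,4,\dots$, until $T$ rounds have been played}{
compute $B_M$ and $\Gamma_M$ from \eqref{eq:tuning} with $H=H_M$, and set $\eps=\Gamma_M/T$\;
start \RH{} afresh on $(\pi^\eps)_{\pi\in\Pi}$, $q_1$, $\cF_\eps$, $M$ and $H_M$\;
end the epoch once the sum of $\est_t(g_t)$ over its rounds exceeds $40B_M$\;
}
\end{algorithm}

\begin{theorem}[Main theorem]
\label{thm:main}
For every adversary, each of (a) and (b) holds with probability at least $1-\beta$, simultaneously for all $(K,\delta,C)$ such that $K\le T$ and the realized sequence is $(K,\delta,C)$-clustered.
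\begin{enumerate}
\item[(a)] Let $\Pi$ be any finite class and let $H=\log(|\Pi|/\beta_0)$. With uniform $q_1$ and $H_M=H$, \ARH{} satisfies
\[
\max_{\pi\in\Pi}R(\pi)\le O(\log T)\cdot\Bigl(\sqrt{KT}\,H^{1/3}(H+L)^{1/6}+\delta T+(CTH)^{1/3}\Bigr).
\]
\item[(b)] With $\Pi=\Pi_T$, $q_1=\frac1T\sum_{k\le T}\Unif(\Pi_k)$ and $H_M=ML$, \ARH{} satisfies
\[
\max_{\pi\in\Pi_K}R(\pi)\le O(\log T)\cdot\Bigl(K\sqrt{LT}+\delta T+C/K\Bigr).
\]
\end{enumerate}
Conversely, let $K\ge9$, $d\ge2$, $H\ge\log T$ and $T\ge K^3(H+d)$. There are a context set and a class $\Pi$ with $\log|\Pi|\le H$ for which the following holds. For every seller, some $\pi\in\Pi$ and some adversary producing only $(K,0,0)$-clustered sequences give
\[
\E R(\pi)=\Omega\bigl(\sqrt{KT}\,H^{1/3}(H+d)^{1/6}\log^{-2/3}T\bigr).
\]
\end{theorem}

Both upper bounds come from one statement about epochs.

\begin{lemma}
\label{lem:epochs}
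With probability at least $1-\beta$, the following hold.
\begin{enumerate}
\item[(i)] For every $\pi\in\Pi$, epoch $M$ contributes at most $\Gamma_M(3\,\len(\pi)/H_M+240\log T)$ to $R(\pi)$.
\item[(ii)] If the sequence is $(K,\delta,C)$-clustered, then no epoch follows an epoch $M$ with
\begin{equation}
\label{eq:enough}
M\ge5K,\qquad\Gamma_M\ge\delta T,\qquad MB_M\ge C.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}, upper bounds]
Let $2M'$ be the least power of two satisfying \eqref{eq:enough}. Then $M'\ge4$, and $M'$ violates one of the three conditions. Both tunings have $\sqrt2\,\Gamma_M\le\Gamma_{2M}\le2\Gamma_M$. By (ii), the sum of $\Gamma_M$ over the epochs played is therefore $O(\Gamma_{M'})$.

In case (a) we have $\len(\pi)=H$, so (i) gives $R(\pi)\le O(\Gamma_{M'}\log T)$. According to which condition fails, $\Gamma_{M'}=(M'B_{M'}TH)^{1/3}$ is at most $\sqrt{5KT}H^{1/3}(H+L)^{1/6}$, or $\delta T$, or $(CTH)^{1/3}$.

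In case (b) we have $\Gamma_M\le2M\sqrt{LT}$, and $\len(\pi)\le\log(T|\Pi_K|/\beta_0)=O(KL)$ for $\pi\in\Pi_K$. Thus $\Gamma_M\len(\pi)/H_M=O(K\sqrt{LT})$ in every epoch. There are $O(\log T)$ epochs, by (ii) applied to $(1,0,T)$. Hence $R(\pi)\le O(\log T)(K\sqrt{LT}+\Gamma_{M'})$. If $M'<5K$, then $\Gamma_{M'}\le10K\sqrt{LT}$. Otherwise $\Gamma_{M'}<\delta T$ or $\Gamma_{M'}\le B_{M'}<C/M'\le C/K$.
\end{proof}

The lower bound is proved in Appendix~\ref{app:lower}. Its main step shows that an adaptive adversary with $K$ types can imitate, from the seller's point of view, a population with many more valuations. The adversary hides rare types at random positions. It adjusts their arrival rates to cancel whatever the seller has learned about those positions, and it spends new coordinates on new positions.

\begin{remark}[Large $K$]
Part (a) with $(K,\delta,C)=(1,0,T)$ gives $\tO(T^{2/3}H^{1/3})$ whenever $T\ge H+d$. The lower bound can be applied with any smaller number of types that is at least $9$. So for $K\ge9$, $d\ge2$, $H\ge\log T$ and $T\ge729(H+d)$, the minimax regret over classes of size at most $e^H$ is $\widetilde\Theta\bigl(H^{1/3}\min\{\sqrt{KT}(H+d)^{1/6},T^{2/3}\}\bigr)$.
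\end{remark}

\begin{remark}[Nonlinear valuations]
Linearity enters part (a) only through $\cN$. The same proof covers any class of valuation functions with a finite $1/T$-net in the supremum norm, with that net in place of $\cN$.
\end{remark}

\section{Refinements for Stochastic Arrivals}
\label{sec:stoch}

When either the types or the contexts are i.i.d., competing with $\Pi_K$ is enough to compete with every fixed policy.

\begin{theorem}
\label{thm:stoch}
Let $v_t=\langle\theta_t,u_t\rangle$, and suppose that one of the following holds.
\begin{enumerate}
\item[(i)] The types follow the i.i.d.\ model with an arbitrary $D_\star\in\Delta(\Theta)$, and the contexts are adaptive.
\item[(ii)] The types are any fixed sequence in $\Theta$, with empirical distribution $D_\star$, and the contexts are i.i.d.
\end{enumerate}
Then the algorithm of Theorem~\ref{thm:main}(b) with $\beta=1/T$ satisfies, for every policy $\pi$,
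\[
\E R(\pi)\le O(\log T)\cdot\inf_{K\ge1}\Bigl(K\sqrt{dT\log(dT)}+T\inf_{D\in\Delta_K(\Theta)}\dL(D_\star,D)\Bigr).
\]
\end{theorem}

\begin{proof}
In both cases, every bounded measurable $\phi$ satisfies
\begin{equation}
\label{eq:decouple}
\E\sum_t\phi(u_t,\theta_t)=\E\sum_t\int\phi(u_t,\theta)\,dD_\star(\theta).
\end{equation}
The bound is trivial for $K>T$. Fix $K\le T$, $D\in\Delta_K(\Theta)$ and $\delta>\dL(D_\star,D)$. Let $\hat\pi\in\Pi_K$ be given by Lemma~\ref{lem:levy}(a). By \eqref{eq:decouple}, $\E R(\pi)\le\E R(\hat\pi)+4\delta T+8$.

Let $C$ count the rounds in which $v_t$ is farther than $\delta$ from the value of every atom of $D$. The sequence is $(K,\delta,C)$-clustered, and $\E C\le4K\delta T$ by \eqref{eq:decouple} and Lemma~\ref{lem:levy}(b). Theorem~\ref{thm:main}(b) applies to this random $C$, and its failure event contributes at most $1$. So $\E R(\hat\pi)\le O(\log T)(K\sqrt{LT}+\delta T)$, with $L=O(d\log(dT))$.
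\end{proof}

Case (i) with finitely supported $D_\star$ is the upper bound of \citet[Theorem~3.8]{lykouris25}.

\begin{remark}[Comparison under misspecification]
At L\'evy distance $\delta$ from $\Delta_K(\Theta)$, \citet[Remark~3.13]{lykouris25} tune their algorithm to $\delta$ and pay an extra $\sqrt\delta\,T^2$, which they do not try to optimize. That bound preserves the rate $K\sqrt{dT}$ for $\delta\le K^2d/T^3$. Theorem~\ref{thm:stoch} preserves it for $\delta\le K\sqrt{d/T}$, with no tuning.
\end{remark}

\begin{remark}[Simple optimal policies]
Theorem~\ref{thm:main}(a) charges separately for the population and for the policy. Suppose that, in the i.i.d.\ model with $K$ types, the optimal price is $\langle\theta,u\rangle$ for some $\theta\in[0,1]^d$. This holds if one type is the best one to target in every context. Let $\Pi$ consist of the maps $\langle\hat\theta,u\rangle-1/T$ with $\hat\theta\in\cN$, clipped to $[0,1]$. One of them always lies at most $2/T$ below the optimal price and never above it, so it loses at most $2/T$ per round. Since $H=\tO(d)$, the expected pricing regret is $\tO(\sqrt{KdT})$.
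\end{remark}

\section{Hardness of Polynomial-Time Pricing}
\label{sec:hard}

We now show that the guarantee of Theorem~\ref{thm:stoch} is out of reach for efficient sellers. A random \emph{edge} is a uniform ordered tuple $(i_1,\dots,i_k)$ of distinct elements of $[n]$. Given a predicate $P:\{\pm1\}^k\to\{\pm1\}$ and a seed $\sigma\in\{\pm1\}^n$, the label of the edge is $P(\sigma_{i_1},\dots,\sigma_{i_k})$. This is the generator of \citet{goldreich00}.

\begin{assumption}[Local pseudorandom generators; \citealp{daniely21}]
\label{as:prg}
For every $s>1$ there are $k$ and $P$ with the following property. Given $n^s$ independent random edges, no probabilistic polynomial-time algorithm distinguishes their labels under a uniform seed from independent uniform signs with advantage greater than $1/3$.
\end{assumption}

\begin{theorem}
\label{thm:hard}
Under Assumption~\ref{as:prg}, for every integer $s\ge2$ there are constants $k$, $K$ and $c>0$ with the following property. For every seller running in time polynomial in $d$ and $T$, and infinitely many $n$, some instance of the i.i.d.\ model with $d=kn$, $T=n^s$, i.i.d.\ contexts and at most $K$ types has expected pricing regret greater than $cT$.

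Consequently, for any function $F$ and constants $a,\gamma>0$, no seller has both running time $(dT)^{F(K)}$ and expected pricing regret at most $F(K)\,d^aT^{1-\gamma}$ on all instances, even if it is told $K$.
\end{theorem}

The proof is in Appendix~\ref{app:hard}. Each edge becomes a context. The difficulty is that a seller can probe the whole demand curve, so the whole curve must be computable from the label. We mask the seed inside the types so that the valuation distribution depends on the label alone. The two possible distributions average to an equal-revenue distribution, and hence a seller earns the optimal revenue only by predicting labels.

\section{Discussion}

The rate $\tO(K\sqrt{dT})$ for heterogeneous buyers comes from the small number of types and does not require random arrivals. Separating the cost of locating the types from the cost of choosing a policy gives the minimax rate for finite policy classes, together with tolerance to inexact types and outliers.

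Our results have limits. We do not lower the worst-case polynomial rate $K\sqrt{dT}$ in the exact i.i.d.\ model, and the lower bound of Theorem~\ref{thm:main} uses arrivals that are not i.i.d. We do not claim that the terms in $\delta$ and $C$ are optimal. Theorem~\ref{thm:hard} is conditional, and it needs $K$ to be a large constant and $d$ to grow. It does not exclude an efficient algorithm for two types, or one that is polynomial in $K$ and $T$ for fixed $d$.

\newpage
\begin{center}\Large\textbf{Appendix}\end{center}
\appendix

\section{Proofs for Section~\ref{sec:prelims}}
\label{app:prelims}

\subsection{Populations Close to $K$ Types (Proof of Lemma~\ref{lem:levy})}

For (a), move each atom of $D$ to a nearest point of $\cN$. Round the masses down to multiples of $T^{-2}$, and give the remainder, at most $K/T^2\le1/T$, to one atom. The result $\hat D$ has $\dL(D,\hat D)\le1/T$. Let $\rho$ be a multiple of $1/T$ in $[\delta+1/T,\delta+2/T]$, so that $\dL(D_\star,\hat D)<\rho$. We may assume $\rho\le1$, since otherwise the claim is trivial.

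Whenever $\dL(D_1,D_2)<\rho$ and $p\in[0,1]$, we have
\[
\rev_{D_2}((p-\rho)_+,u)\ge\rev_{D_1}(p,u)-2\rho .
\]
Indeed, for $p\le\rho$ the right side is negative, and for $p>\rho$ the left side is at least $(p-\rho)(\dem_{D_1}(p,u)-\rho)$. Take $\pi(u)=(\br_{\hat D}(u)-\rho)_+$, which belongs to $\Pi_K$. Using the inequality in both directions gives
\[
\rev_{D_\star}(\pi(u),u)\ge\max_p\rev_{\hat D}(p,u)-2\rho\ge\max_p\rev_{D_\star}(p,u)-4\rho .
\]

For (b), the values of the atoms of $D$ at $u$ cut $\R$ into at most $K+1$ open intervals. On each such interval $(a,b)$, the function $\dem_D(\cdot,u)$ is constant. On $(a+\delta,b-\delta)$, the function $\dem_{D_\star}(\cdot,u)$ stays within $\delta$ of that constant. So $\langle\theta,u\rangle$ falls in this smaller interval with probability at most $2\delta$. The total is at most $2(K+1)\delta\le4K\delta$.\qed

\subsection{Exponential Weights (Proof of Lemma~\ref{lem:ew})}

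Let $W_n(e)=\exp\sum_{t\le n}(\eta X_t(e)+\eta^2V_t(e))$ and $Z_n=\langle q_1,W_n\rangle$. For one expert and one round, write $a=\eta^2V_t\in[0,1]$. Since $\exp(x)\le1+x+x^2$ for $|x|\le1$,
\begin{align*}
\E_t\exp(-\eta X_t)&\le1-\eta m_t+a\le\exp(-\eta m_t+a),\\
\E_t\exp(\eta X_t+a)&\le(1+\eta m_t+a)(1+2a)\le1+\eta m_t+7a .
\end{align*}
The last step uses $1+\eta m_t+a\le3$. Averaging the second line under $q_t$ bounds $\E_tZ_t/Z_{t-1}$. Therefore
\[
\sum_e\frac{q_1(e)}{W_n(e)}\exp\Bigl(\eta\sum_{t\le n}m_t(e)\Bigr)
\qquad\text{and}\qquad
Z_n\exp\Bigl(-\sum_{t\le n}\langle q_t,\eta m_t+7\eta^2V_t\rangle\Bigr)
\]
are nonnegative supermartingales starting at $1$. By Ville's inequality, with probability at least $1-2\beta_0$ neither ever exceeds $1/\beta_0$. On this event, using $q_1(e)W_n(e)\le Z_n$,
\[
\eta\sum_{t\le n}m_t(e)\le\log W_n(e)+\log\frac1{\beta_0q_1(e)}\le\sum_{t\le n}\langle q_t,\eta m_t+7\eta^2V_t\rangle+2\log\frac1{\beta_0q_1(e)} .
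\]
Dividing by $\eta$ finishes the proof.\qed

\section{Proofs for Section~\ref{sec:alg}}
\label{app:alg}

We use Azuma's inequality in its maximal form. If each increment of a martingale lies, given the past, in an interval of length $w$, then the martingale rises by $a$ within $n$ steps with probability at most $\exp(-2a^2/(nw^2))$.

\subsection{Properties of the Radius (Proof of Lemma~\ref{lem:radius})}

The ball of radius $\rho+|x-x'|$ around $x'$ contains the ball of radius $\rho$ around $x$. So the inner minimum defining $g_t$ is $1$-Lipschitz, and so is $g_t$. Next, $\psi_{t,f}(x)>0$ means $|z_t(f)-x|<g_t(x)$. There are finitely many such $f$, so their ranks lie in a closed ball around $x$ of radius less than $g_t(x)$. By minimality, their mass is less than $1/(2M)$.

For the integral, fix $x$. If $g_t(x)=1/M$, then $1/h_t(x)\le M/\kappa$. Otherwise, candidates of total mass at least $1/(2M)$ have $\kappa|x-z_t(f)|+\lambda\le h_t(x)$. In both cases
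\[
\frac1{h_t(x)}\le\frac M\kappa+2M\sum_f\frac{\mu_t(f)}{\kappa|x-z_t(f)|+\lambda}.
\]
For $z\in[0,1]$ we have $\int_0^1\frac{dx}{\kappa|x-z|+\lambda}\le\frac2\kappa\log\frac{\kappa+\lambda}\lambda\le\frac2\kappa\log\frac1\lambda$, because $\kappa,\lambda\le1/2$. Hence $\int_0^11/h_t\le\frac M\kappa(1+4\log\frac1\lambda)\le\frac{6M}\kappa\log\frac1\lambda$.\qed

\subsection{Regret of the Policy Weights (Proof of Lemma~\ref{lem:policy})}

The claim is trivial if $\Gamma\ge T/2$. Otherwise, $\Gamma^2\ge TH$ gives $H/\Gamma\le\Gamma/T<1/2$. So $\lambda=H/\Gamma\ge1/T$.

\paragraph{Bias.}
We have $y_t=0$ exactly when $x_t>s_t$, and $s_t\ge0$. Thus $\E_t\hat\ell_t(x)=\min\{1,(x-s_t)_+/h_t(x)\}$, and
\[
\one\{x\le s_t\}\le1-\E_t\hat\ell_t(x)\le\one\{x\le s_t\}+\one\{0<x-s_t<h_t(x)\}.
\]
The function $h_t$ is $\frac12$-Lipschitz, so the last event forces $0<x-s_t<2h_t(s_t)$. Also $\pi(u_t)\one\{x\le s_t\}=r_t(\pi(u_t))$ for $x\in I_t(\pi)$. Integrating, the means $m_t(\pi)=\E_tX_t(\pi)$ satisfy
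\begin{equation}
\label{eq:bias}
m_t(\pi)\ge r_t(\pi(u_t)),\qquad\langle q_t,m_t\rangle\le\E_tr_t(p_t)+2\kappa g_t(s_t)+2\lambda .
\end{equation}

\paragraph{Variance.}
Since $0\le\hat\ell_t\le1/h_t\le1/\lambda$, we have $|X_t(\pi)|\le1/\lambda$. Moreover,
\[
\E_t(1-\hat\ell_t(x))^2\le1+\E_t\hat\ell_t(x)^2\le1+1/h_t(x)\le2/h_t(x).
\]
By Jensen's inequality, $\E_tX_t(\pi)^2\le V_t(\pi)\le2/\lambda\le1/\lambda^2$. Lemma~\ref{lem:radius} gives $\langle q_t,V_t\rangle=\int_0^12/h_t\le(12M/\kappa)\log T$.

\paragraph{Conclusion.}
Apply Lemma~\ref{lem:ew} with rate $\lambda$, and use \eqref{eq:bias}. With probability at least $1-2\beta_0$, for all $\pi$ and $n\le T$,
\[
\sum_{t\le n}\bigl(r_t(\pi(u_t))-\E_tr_t(p_t)\bigr)\le\frac{2\,\len(\pi)}\lambda+\frac{84\lambda MT\log T}\kappa+2\lambda T+2\kappa\sum_{t\le n}g_t(s_t).
\]
By Azuma's inequality, with probability at least $1-\beta_0$ every partial sum of $\E_tr_t(p_t)-r_t(p_t)$ is at most $\sqrt{T\log(1/\beta_0)}\le\lambda T+\len(\pi)/\lambda$. Since $(M/\kappa)\log T\ge1$, the regret up to round $n$ is at most
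\[
\frac{3\,\len(\pi)}\lambda+\frac{87\lambda MT\log T}\kappa+2\kappa\sum_{t\le n}g_t(s_t).
\]
Finally $1/\lambda=\Gamma/H$, $2\kappa=\Gamma/B$, and $\lambda MT/\kappa=2MBTH/\Gamma^2=2\Gamma$.\qed

\subsection{Total Radius at the Buyers (Proof of Lemma~\ref{lem:tracker})}

If $ML>T$, the claim follows from $g_t\le1$. So assume $\eta=\frac14\sqrt{ML/T}$.

The function $\psi_{t,f}$ takes values in $[0,1]$ and is $2$-Lipschitz. Hence $|X_t(f)|\le3\le1/\eta$ and $\E_tX_t(f)^2\le V_t(f)\le10\le1/\eta^2$. By \eqref{eq:est}, the mean gain is $m_t(f)=\psi_{t,f}(s_t)\le g_t(s_t)$. At an interior zero of the nonnegative function $\psi_{t,f}$ we have $\psi_{t,f}'=0$. Lemma~\ref{lem:radius} therefore gives
\[
\langle\mu_t,m_t\rangle\le\frac{g_t(s_t)}{2M},\qquad\langle\mu_t,V_t\rangle\le\frac{2}{2M}+2\int_0^1\frac4{2M}\,dx=\frac5M .
\]
Write $G_n=\sum_{t\le n}g_t(s_t)$. By Lemma~\ref{lem:ew}, with probability at least $1-2\beta_0$, for all $f$ and $n\le T$,
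\[
\sum_{t\le n}\psi_{t,f}(s_t)\le\frac{G_n}{2M}+\frac{2L}\eta+\frac{35\eta T}M .
\]
Sum this over $f\in S$. A round in which $z_t(f)=s_t$ for some $f\in S$ contributes at least $g_t(s_t)$ to the left side. Each of the other $C_n(S)$ rounds has $g_t(s_t)\le1/M$. Thus
\[
G_n-\frac{C_n(S)}M\le\frac{G_n}2+\frac{2ML}\eta+35\eta T\le\frac{G_n}2+17\sqrt{MLT},
\]
and rearranging proves the lemma.\qed

\subsection{Analysis of the Epochs (Proof of Lemma~\ref{lem:epochs})}

Condition on the history at the start of an epoch. Lemmas~\ref{lem:policy} and~\ref{lem:tracker} hold for all prefixes of a run, so they apply although the epoch has random length. Given the past, $\est_t(g_t)$ has mean $g_t(s_t)$ and lies in $[g_t(0)-1,g_t(0)+1]$. By Azuma's inequality, with probability at least $1-2\beta_0$ every prefix of the epoch satisfies
\begin{equation}
\label{eq:monitor}
\Bigl|\sum_t\bigl(\est_t(g_t)-g_t(s_t)\bigr)\Bigr|\le\sqrt{2T\log(1/\beta_0)}\le2B_M .
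\end{equation}
There are at most $T$ epochs. So with probability at least $1-7T\beta_0=1-\beta$, both lemmas and \eqref{eq:monitor} hold in all of them. We work on this event, which does not depend on $(K,\delta,C)$.

For (i), we have $\est_t(g_t)\le2$, so the monitored sum never exceeds $40B_M+2$. By \eqref{eq:monitor}, the sum of $g_t(s_t)$ over the epoch is at most $44B_M$. A price that sells still sells after rounding down, so $r_t(\pi^\eps(u_t))\ge r_t(\pi(u_t))-\eps$. Rounding thus costs at most $\eps T=\Gamma_M$. Lemma~\ref{lem:policy} now bounds the contribution of the epoch by $\Gamma_M(3\,\len(\pi)/H_M+174\log T+45)$, and $45\le66\log T$.

For (ii), suppose that epoch $M$ satisfies \eqref{eq:enough}. Then $\eps\ge\max\{\delta,1/T\}$. Let $\hat\theta^i\in\cN$ be nearest to the type $\theta^i$ of Definition~\ref{def:clustered}. Let $S\subseteq\cF_\eps$ consist of the five shifts of each $\hat\theta^i$, so that $|S|\le5K\le M$. In all but $C$ rounds, some $i$ has $|v_t-\langle\hat\theta^i,u_t\rangle|\le2\eps$. In such a round, some $f\in S$ has $\lfloor f(u_t)/\eps\rfloor=\lfloor v_t/\eps\rfloor$. All quoted prices are multiples of $\eps$, so $z_t(f)=s_t$. By Lemma~\ref{lem:tracker} and \eqref{eq:monitor}, the monitored sum is always at most $34B_M+2C/M+2B_M\le38B_M$. The stopping rule is therefore never triggered.\qed

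\subsection{Proof of Theorem~\ref{thm:main}, Lower Bound}
\label{app:lower}

\paragraph{Parameters.}
We use $b$ blocks, each made of $m$ periods of $\ell$ rounds, where
\[
b=\lfloor H/\log T\rfloor,\qquad m=\max\{1,\lfloor d/b\rfloor\},\qquad\ell=\lfloor T/(bm)\rfloor .
\]
We have $(b+d)/3\le bm\le H+d$, and so $\ell\ge K^3$. A block has $n=m\ell$ rounds, and $bn\ge T/2$. Rounds after the last block have valuation $0$ and contribute no regret. Put
\[
k=\Bigl\lfloor\frac{K-1}4\Bigr\rfloor\ge2,\qquad J=\max\Bigl\{1,\Bigl\lfloor\Bigl(\frac m{\log T}\Bigr)^{1/3}\Bigr\rfloor\Bigr\},\qquad\gamma=\frac1{200}\sqrt{\frac{kJ}n},\qquad c=J\gamma .
\]
Since $J^3\le m$, we have $c\le\frac1{200}\sqrt{k/\ell}\le\frac1{200k}$.

\paragraph{A hard family with many valuations.}
For $i\in[k]$ and $0\le j\le J$, let
\[
\alpha_{i,j}=\frac14+\frac{i-1}{2k}+j\gamma\in\Bigl[\frac14,\frac34\Bigr],\qquad v_{i,j}=\frac1{4\alpha_{i,j}}\in\Bigl[\frac13,1\Bigr].
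\]
Let $Q_0$ be the distribution on $\{0\}\cup\{v_{i,j}\}$ whose demand at $v_{i,j}$ is $\alpha_{i,j}$. No price earns more than $1/4$ under $Q_0$. We call $\{v_{i,0},\dots,v_{i,J}\}$ \emph{cell} $i$. Each cell has mass at least $1/(2k)$, and each $v_{i,j}$ with $j\ge1$ has mass $\gamma$.

An \emph{arm} is a pair $a=(i,j)$ with $0\le j<J$, so there are $kJ\ge2$ arms. The distribution $Q_a$ is obtained from $Q_0$ by moving mass $\gamma/2$ from $v_{i,j+1}$ to $v_a=v_{i,j}$. This raises the demand by $\gamma/2$ on the interval $(v_{i,j+1},v_{i,j}]$ and changes it nowhere else. These intervals are disjoint. Under $Q_a$, the price $v_a$ is optimal, and every price outside its interval earns at least $\gamma/6$ less. All demands at positive prices lie in $[1/4,3/4]$.

Suppose that a seller faces $n$ i.i.d.\ valuations from $Q_a$, with $a$ uniform. Let $N_a$ count its prices in the interval of $a$. Each such price contributes at most $(\gamma/2)^2/(3/16)\le2\gamma^2$ to the Kullback--Leibler divergence between the laws of the transcript under $Q_0$ and $Q_a$. Other prices contribute nothing. The chain rule and Pinsker's inequality give
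\[
\E_{Q_a}N_a\le\E_{Q_0}N_a+n\gamma\sqrt{\E_{Q_0}N_a}.
\]
Since $\sum_aN_a\le n$, the average of the right side over $a$ is at most $n/2+n\gamma\sqrt{n/(kJ)}\le2n/3$. The expected regret against $v_a$ is thus at least
\begin{equation}
\label{eq:block}
\frac{\gamma n}{18}=\frac{\sqrt{kJn}}{3600}.
\end{equation}
Each block receives an independent uniform arm. It remains to present $Q_a$ using only $K$ types.

\paragraph{The case $J=1$.}
All the $Q_a$ are supported on the same $2k+1\le K$ values $v$. Use the types $(v,0,\dots,0)$, drawn according to $Q_a$. Give each block its own context $(\sigma,\sqrt{1-\sigma^2},0,\dots,0)$ with $\sigma\in[1/2,1]$. This multiplies the valuations by $\sigma$, so the regret against $\sigma v_a$ is at least half of \eqref{eq:block}.

\paragraph{The case $J\ge2$: imitating $Q_a$.}
Here $m\ge2$, so $bm\le d$. Give each period its own standard basis vector as context.

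For each cell $i$, the adversary keeps a secret $Z_i\in[J]$ and a vector $w_i\in\Delta([J])$. At the start of a block, the secrets are independent and uniform, and each $w_i$ is uniform. Let $\mathcal H$ consist of the arms, the seller's random seed, and the prices and purchases so far. The $w_i$ will be functions of $\mathcal H$, and two invariants will hold before every round:
\begin{enumerate}
\item[(I1)] given $\mathcal H$, the secrets are independent and $Z_i\sim w_i$;
\item[(I2)] $Jw_i(j)\in[1/2,3/2]$ for all $i$ and $j$.
\end{enumerate}
In each round, for every $i$, the adversary chooses the valuation $v_{i,Z_i}$ with probability $Q_a(v_{i,Z_i})/w_i(Z_i)$. By (I2) this is at most $\frac32\gamma\cdot2J=3c\le1/(2k)$. The rest of the mass of cell $i$ goes to $v_{i,0}$, and the value $0$ keeps its mass. By (I1), the valuation has law exactly $Q_a$ given $\mathcal H$. So the seller's transcript has the same law as under i.i.d.\ draws from $Q_a$, and the price $v_a$ has the same expected revenue. Hence \eqref{eq:block} applies.

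We now maintain the invariants. A price \emph{splits} cell $i$ if it lies in $(v_{i,J},v_{i,0}]$, and it splits at most one cell. If it splits none, the purchase probability does not depend on the secrets, and nothing is updated. If it splits cell $i$, that probability depends on the secrets only through $Z_i$. The adversary then applies Bayes' rule,
\[
w_i(j)\leftarrow w_i(j)\,\frac{\PP(y_t\mid\mathcal H,Z_i=j)}{\PP(y_t\mid\mathcal H)},
\]
which preserves (I1). If (I2) now fails, the adversary \emph{discards} $Z_i$, draws a fresh uniform secret, and resets $w_i$ to uniform. This decision is a function of the updated $\mathcal H$, so both invariants hold again.

\paragraph{The case $J\ge2$: counting types.}
In a round that splits cell $i$, the purchase probability varies with $Z_i$ by at most $3c$, and its average lies in $[1/4,3/4]$. So the Bayes factor lies in $[1-12c,1+12c]$. During the life of a secret, $Jw_i(j)$ is therefore a martingale that starts at $1$, moves only in rounds splitting cell $i$, and moves by at most $18c$. Let $\tau=\ell/k$, so that
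\[
\tau c^2=\frac{J^3}{40000\,m}\le\frac1{40000\log T}.
\]
Apply Azuma's inequality along the splitting rounds, and take a union bound over $j$. A given secret is discarded within $\tau$ splitting rounds with probability at most $2J\exp(-1/(2592\tau c^2))\le2T^{-14}$. At most $b(k+n)\le2T$ secrets are ever drawn. So with probability at least $1-4T^{-13}$, every discarded secret has lasted more than $\tau$ splitting rounds.

On this event, consider one period. It starts with $k$ secrets, and at most $\ell/\tau=k$ further secrets are both drawn and discarded within it. There are thus at most $2k$ discards, and at most $3k$ secrets are used. Together with the values $v_{i,0}$, the period sees at most $4k\le K-1$ nonzero valuations.

We modify the adversary so that, if a period is about to see a $K$th nonzero valuation, all remaining valuations are $0$. This changes the expected regret by at most $8T^{-12}$, which is negligible. Now set $\theta^1=0$. For each period, list its nonzero valuations in the corresponding coordinate of $\theta^2,\dots,\theta^K$, and set unused entries to zero. These vectors show that the sequence is always $(K,0,0)$-clustered.

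\paragraph{Summing over blocks.}
In both cases the context identifies the block. Let $\Pi$ contain one policy for each choice of an arm $a$ per block, posting $v_a$ in that block, or $\sigma v_a$ when $J=1$. Then $|\Pi|\le(kJ)^b\le T^b\le e^H$. The arm of a block is independent of the earlier blocks, so the bounds for the blocks add up. Against the policy with the true arms, the expected regret is
\[
\Omega\bigl(b\sqrt{kJn}\bigr)=\Omega\bigl(\sqrt{KTbJ}\bigr)=\Omega\bigl(\sqrt{KT}\,b^{1/3}(b+d)^{1/6}\log^{-1/6}T\bigr),
\]
where we used $J\ge\frac12(m/\log T)^{1/3}$ and $bm\ge(b+d)/3$. Some fixed choice of arms attains this average. Substituting $b\ge H/(2\log T)$ completes the proof.\qed

\section{Proofs for Section~\ref{sec:hard}}
\label{app:hard}

\subsection{Reduction from Local Generators (Proof of Theorem~\ref{thm:hard})}

Take $k$ and $P$ from Assumption~\ref{as:prg}. We have $k\ge2$, since for $k=1$ repeated edges expose the generator. Index the $d=kn$ coordinates by $[k]\times[n]$, and let $\Theta=[0,k^{-1/2}]^d$. The edge $(i_1,\dots,i_k)$ becomes the unit vector $u=k^{-1/2}\sum_je_{(j,i_j)}$, and $\cU$ is the set of these vectors.

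\paragraph{Masked types.}
Expand $P(z)=\sum_{S\subseteq[k]}\hat P(S)\prod_{j\in S}z_j$, and let $A=\sum_S|\hat P(S)|$. Draw $S$ with probability $|\hat P(S)|/A$. Then draw $\rho\in\{\pm1\}^k$ uniformly subject to $\prod_j\rho_j=\operatorname{sgn}\hat P(S)$. For a sign $\zeta$, put $\omega_j(\zeta)=\rho_j\zeta$ if $j\in S$, and $\omega_j(\zeta)=\rho_j$ otherwise. Given a seed $\sigma$, define the random type $\theta\in\Theta$ by
\[
\theta_{(j,i)}=\frac{3+\omega_j(\sigma_i)}{4\sqrt k}.
\]

Fix an edge and let $z_j=\sigma_{i_j}$. Given $S$, the vector $(\omega_j(z_j))_j$ is uniform among sign vectors with product $\operatorname{sgn}\hat P(S)\prod_{j\in S}z_j$. Averaging over $S$, it equals a given $\omega\in\{\pm1\}^k$ with probability $2^{-k}(1+P(z)\prod_j\omega_j/A)$. If it has $w$ negative entries, the valuation is $c_w=1-w/(2k)$. Therefore
\[
\PP(\langle\theta,u\rangle=c_w)=\binom kw2^{-k}\Bigl(1+\frac{(-1)^wP(z)}A\Bigr),\qquad w=0,\dots,k.
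\]

\paragraph{The population.}
Let $Q_0$ be the distribution on $1=c_0>\dots>c_k=1/2$ with demand $1/(2c_w)$ at $c_w$. No price earns more than $1/2$ under $Q_0$. Let $\xi=\min_wQ_0(c_w)>0$. The population $D_\sigma$ draws a masked type with probability $\xi$. For each $w$, with probability $Q_0(c_w)-\xi\binom kw2^{-k}$ it draws the vector with all entries $c_w/\sqrt k$, whose valuation is always $c_w$. It has at most $2^k2^{k-1}+k+1\le4^k$ atoms, and we set $K=4^k$.

Put $\nu=\xi2^{-k}/A$. At an edge with label $\pm1$, the valuation has law
\[
Q_\pm(c_w)=Q_0(c_w)\pm\nu(-1)^w\binom kw .
\]
The price $c_0$ earns $1/2+\nu$ under $Q_+$, and the price $c_1$ earns $1/2+c_1(k-1)\nu$ under $Q_-$. So the optimal revenue is at least $1/2+\nu/2$ at every context.

\paragraph{The distinguisher.}
Let $c=\nu/32$. Suppose that, for all large $n$ and all $\sigma$, a polynomial-time seller has expected pricing regret at most $cT$ on $D_\sigma$ with $T=n^s$ random edges as contexts. Given labeled edges, run the seller on their contexts. Draw each $v_t$ independently from $Q_+$ or $Q_-$ according to the label, and return the purchase bit. These are fixed rational distributions, so the simulation takes polynomial time, up to a negligible sampling error. Accept if the total revenue is at least $(1/2+\nu/4)T$.

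If the labels are uniform, then $v_t$ has law $(Q_++Q_-)/2=Q_0$ independently of $p_t$ and the earlier rounds. Each round earns at most $1/2$ in conditional expectation. By Azuma's inequality we accept with probability $o(1)$.

If the labels come from a seed $\sigma$, the seller faces exactly the i.i.d.\ model with population $D_\sigma$. Its pricing regret is nonnegative, so by Markov's inequality it is at most $\nu T/8$ with probability at least $3/4$. In that case the conditional expected revenues sum to at least $(1/2+3\nu/8)T$. By Azuma's inequality we accept with probability at least $3/4-o(1)$.

The advantage exceeds $1/3$ for all large $n$, which contradicts Assumption~\ref{as:prg}. For the final claim, choose $s>a/\gamma$. Then $K$ is a constant, the time $(dT)^{F(K)}$ is polynomial, and $F(K)d^aT^{1-\gamma}=o(T)$.\qed

\end{document}
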